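# SHARP MINIMA OF CONVEX COMPOSITE FUNCTIONS WITHOUT COMPACTNESS OR INVERTIBILITY IN ALMOST HILBERTIAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known conditions for sharp minima in vector optimization assume either a weakly compact base of the cone of feasible directions or a bounded inverse of the derivative. We show that a sharp minimum can occur with neither, even in spaces that almost satisfy the parallelogram law. For every $\varepsilon>0$, we construct Banach spaces with von Neumann–Jordan constant at most $1+\varepsilon$ and an operator of norm at most one between them. The operator is bounded below by $1-\varepsilon$ on a closed convex pointed cone without a bounded base, yet it has a bounded inverse on no infinite-dimensional subspace. This is impossible if the domain is a Hilbert space or a superreflexive space with an unconditional basis.

**Keywords.** Convex composite function; Sharp minimum; Superefficiency; Weakly compact base; Strictly singular operator.

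**2020 Mathematics Subject Classification.** 49J52, 90C29, 46B03, 46B40.

## 1. Introduction

If a convex composite function $g\circ f$ is to grow linearly away from a minimizer $x$, the derivative $f'(x)$ must not shrink any feasible direction too much. Hamann [8] secures this in two ways for the problem

$$\min_K f(w),\quad w\in A\subseteq X, \tag{1.1}$$

where $f:X\to Y$ is differentiable, $K\subseteq Y$ is a closed convex cone, and $g$ is the distance to $f(x)-K$. In [8, Theorem 3.1], the cone $\mathbb R_+(A-x)$ has a weakly compact base, and $f'(x)$ need not be injective. In [8, Theorem 3.2], the set $A$ is arbitrary, and $f'(x)$ has a bounded inverse. It is natural to ask whether these are the only two mechanisms, at least in well-behaved spaces and with the second one weakened.

**Question.** Let $X$ be superreflexive, $A$ convex and $g$ continuous at $f(x)$. Suppose that $g\circ f$ has a sharp minimum on $A$ at $x$, and that the tangent cone of $A$ at $x$ is pointed and nontrivial. Must this cone have a weakly compact base, or else $f'(x)$ a bounded inverse on *some* infinite-dimensional subspace?

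Our main result, Theorem 3.1, gives a negative answer in spaces whose von Neumann–Jordan constant is arbitrarily close to one. Section 2 explains why no simple example exists: the answer is positive in Hilbert spaces and in superreflexive spaces with an unconditional basis. Section 4 draws the consequences for (1.1).

The closest results we know of use a lattice structure or unconditionality. Hernández and Kalton [9] study positive operators between lattices that are bounded below on the positive cone. Ma [12] combines such bounds with the existence of unconditional subsequences. Casini, Miglierina, Polyrakis and Xanthos [3] find infinite-dimensional subspaces in the span of a reflexive cone with an unbounded base, provided that the space has an unconditional basis. On the other side, Gowers and Maurey [7] constructed a space without unconditional basic sequences, and Ferenczi [6] obtained a uniformly convex one by complex interpolation. Those constructions use functionals of both signs, whereas we need a norm that respects the order.

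We use the coding of Maurey and Rosenthal [13], the almost orthogonal sets of Odell and Schlumprecht [14], an implicitly defined $\ell_2$-sum of seminorms as in [15], and a variant of James's tree norm [10]. The new point is to combine positivity with an almost exact parallelogram law. This is done by averaging tree norms over many scales, much as in the energy increment proofs of regularity lemmas.

Throughout, $X$ and $Y$ are real Banach spaces, $B(X)$ is the closed unit ball, operators are linear and bounded, and $g:Y\to\mathbb R\cup\{+\infty\}$ is convex. A base of a convex cone $C$ is a convex set $\mathbf B$ with $C=\mathbb R_+\mathbf B$ and $0\notin\operatorname{cl}\mathbf B$. The symbols $\partial g$, $d_S$, $K^*$ and $N(A,x)$ denote the subdifferential, the distance function, the dual cone and the normal cone.

An operator is *strictly singular* if it is bounded below on no infinite-dimensional subspace. The *von Neumann–Jordan constant* $c_{NJ}(X)$ is the least $c$ with

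$$\|x+y\|^2+\|x-y\|^2\le 2c\,(\|x\|^2+\|y\|^2)\quad\text{for all }x,y\in X.$$

It equals one exactly for Hilbert spaces. If $c_{NJ}(X)<2$, then $X$ is superreflexive [11], that is, it has an equivalent uniformly convex norm [5]. Standard facts about basic sequences can be found in [1].

## 2. Minimality conditions and the derivative of the inner function

Both mechanisms are visible in $\ell_2$. On the cone $\{w\mid\|w\|\le2w_1\}$, which has a weakly compact base, the single functional $w\mapsto w_1$ grows linearly. On the positive cone of $\ell_2$, which has no bounded base, no operator of finite rank is bounded below, but the identity is.

**Definition 2.1.** A function $h$ has a *sharp minimum* on $A$ at $x\in A$ if $h(x)$ is finite and, for some $a>0$, we have $h(w)\ge h(x)+a\|w-x\|$ for all $w\in A$ near $x$.

Let $A$ be convex, $f$ Fréchet-differentiable at $x\in A$, and $g$ finite and continuous at $f(x)$. Let $C:=\operatorname{cl}\mathbb R_+(A-x)$ be the tangent cone. By [8, Theorem 2.2], $g\circ f$ has a sharp minimum on $A$ at $x$ if and only if, for some $b>0$,

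$$\sup\{y^*(f'(x)h)\mid y^*\in\partial g(f(x))\}\ge b\|h\|\quad\text{for all }h\in C. \tag{2.1}$$

Since $\partial g(f(x))$ is bounded, $f'(x)$ is then bounded below on $C$. The first mechanism has the following description (compare [3, Section 4]).

**Proposition 2.1.** *Let $X$ be reflexive, let $C\neq\{0\}$ be pointed, and suppose that (2.1) holds. The following statements are equivalent:*

1.) *$C$ contains no normalized weakly null sequence.*

2.) *Inequality (2.1) holds, with some $b>0$, for a finite subset of $\partial g(f(x))$.*

3.) *$C$ has a weakly compact base.*

*Proof.* Clearly 2.) implies 1.). Under 3.), separation gives $u^*\in X^*$ with $u^*(h)\ge\|h\|$ on $C$, so 1.) holds.

Assume 1.), and let $D$ be the weak closure of $\{h\in C\mid\|h\|=1\}$. It is a weakly compact subset of $C$, and $0\notin D$ by the Eberlein–Šmulian theorem. The weakly open sets $\{h\mid y^*(f'(x)h)>0\}$, $y^*\in\partial g(f(x))$, cover $D$, and a finite subcover yields 2.).

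If $0$ belonged to the closed convex hull of $D$, it would be an extreme point of this hull because $C$ is pointed. Milman's theorem would then give $0\in D$. Hence some $u^*\in X^*$ satisfies $u^*(h)\ge\|h\|$ on $C$, and $\{h\in C\mid u^*(h)=1\}$ is a weakly compact base. ☐

The Question therefore asks whether a strictly singular operator can be bounded below on a cone containing a normalized weakly null sequence. Two elementary observations limit what an example can look like.

**Proposition 2.2.** *Let $C\subseteq X$ be a convex cone containing a normalized weakly null sequence $(h_i)$. Let $T:X\to Y$ be an operator with $\|Th\|\ge c\|h\|$ on $C$, where $c>0$.*

1.) *For every $n$, there is an $n$-dimensional subspace on which $\|Th\|\ge\frac c3\|h\|$.*

2.) *If $X$ is a Hilbert space, or a superreflexive space with an unconditional basis, then $T$ is not strictly singular.*

*Proof.* 1.) Spreading models of seminormalized weakly null sequences are 1-suppression unconditional [2]. So there are $n$ terms of $(Th_i)$ whose coordinate projections all have norm at most $3/2$. Split a combination $h$ of the corresponding $h_i$ as $u-w$, according to the signs of the coefficients. Then $\|Th\|\ge\frac23\max\{\|Tu\|,\|Tw\|\}\ge\frac c3\|h\|$.

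2.) After renorming and passing to a subsequence, $X$ is uniformly convex and all coordinate projections of $(h_i)$ have norm at most some $\kappa$. Choose $\delta\in(0,1)$ such that $\|u+w\|\le2(1-\delta)\mu$ whenever $\mu=\max\{\|u\|,\|w\|\}\le\kappa\|u-w\|$.

Call $c'$ attainable if $\|Th\|\ge c'\|h\|$ on the cone generated by some block sequence of $(h_i)$ with nonnegative coefficients. Let $c^*\in(0,\|T\|]$ be the supremum of the attainable numbers. Choose a block sequence $(v_i)$ attaining some $c'>(1-\delta)c^*$.

Suppose that $T$ is strictly singular, and let $\eta>0$. There is a normalized block sequence $(x_i)$ of $(v_i)$ with $\sum\|Tx_i\|\le\eta$. Split $x_i=x_i^+-x_i^-$ by signs. For finitely many $t_i\ge0$, put $u=\sum t_ix_i^+$, $w=\sum t_ix_i^-$ and $\mu=\max\{\|u\|,\|w\|\}$. Then $\mu\le\kappa\|u-w\|$ and $\|T(u-w)\|\le\eta\max t_i\le2\eta\kappa\mu$. Hence

$$\|T(u+w)\|\ge2c'\mu-2\eta\kappa\mu\ge\frac{c'-\eta\kappa}{1-\delta}\|u+w\|.$$

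For small $\eta$, the sequence $(x_i^++x_i^-)$ attains a number larger than $c^*$, a contradiction. ☐

## 3. A strictly singular derivative

**Theorem 3.1.** *For every $\varepsilon\in(0,\frac12]$, there are separable Banach spaces $X$ and $Y$, a closed convex cone $C\subseteq X$ and an injective operator $T:X\to Y$ with $\|T\|\le1$ such that:*

1.) *$c_{NJ}(X)\le1+\varepsilon$ and $c_{NJ}(Y)\le1+\varepsilon$.*

2.) *$(1-\varepsilon)\|v\|\le\|Tv\|\le\|Tv+Tw\|$ for all $v,w\in C$.*

3.) *$C$ contains a normalized weakly null sequence.*

4.) *$T$ is strictly singular.*

By 2.), the cone $C$ is pointed, and by 3.), it has no bounded base. So $g=\|\cdot\|$, $f=T$, $A=C$ and $x=0$ answer the Question.

The norm of $Y$ will be built from nonnegative functionals $p$. The norm of $X$ will also use signed functionals $q$ with $|q|\le p$. These add little on the positive cone. In every infinite-dimensional subspace, however, we will find a sum on which the values of the $p$ cancel while those of the $q$ add up.

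We work in the space $c_{00}$ of finitely supported sequences, with unit vectors $e_i$ and the usual inner product. Inequalities, products, moduli and square roots are taken coordinatewise, and $p(x)$ means $\langle p,x\rangle$. We write $u\prec v$ if the support of $u$ lies before that of $v$, and $n\prec v$ if $v$ vanishes on $[1,n]$. A block sequence is a $\prec$-increasing sequence of nonzero vectors. The projection onto the coordinates larger than $k$ is denoted by $P_k$.

Estimating the Gram matrix shows that at most $t$ vectors $b_i\in B(\ell_2)$ with $|\langle b_i,b_j\rangle|\le1/t$ for $i\ne j$ satisfy

$$\sum_i\langle b_i,y\rangle^2\le2\|y\|_2^2. \tag{3.1}$$

Let $S$ be Schlumprecht's space [16], and put $\varphi(n)=\log_2(n+1)$. The unit vectors are a 1-unconditional basis of $S$, and $\|a_1^*+\dots+a_n^*\|_{S^*}\le\varphi(n)$ for $a_1^*\prec\dots\prec a_n^*$ in $B(S^*)$. An *$m$-average* is a vector $a=m^{-1}(a_1+\dots+a_m)$ with $\|a\|_S\ge9/10$, where $a_1\prec\dots\prec a_m$ are nonzero, nonnegative and in $B(S)$. We quote the standard estimates for rapidly increasing sequences.

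**Lemma 3.1.** ([7, Lemmas 3 and 5 of the arXiv version]) *There is a function $\theta$ with the following property. Let $a_1\prec\dots\prec a_n$, where $a_j$ is an $m_j$-average and*

$$m_j\ge\theta(n,\max\operatorname{supp}a_{j-1})\qquad(\max\operatorname{supp}a_0:=0). \tag{3.2}$$

*Then $a=\sum a_j$ satisfies $\|a\|_S\le2n/\varphi(n)$. Moreover, $\langle a_1^*+\dots+a_{n'}^*,a\rangle\le2\varphi(n')$ whenever $n'\ge\theta(n,0)$ and $a_1^*\prec\dots\prec a_{n'}^*$ are nonnegative elements of $B(S^*)$.*

Call $z$ *$m$-flat* if $z=\sqrt{aa^*}$, where $a$ is an $m$-average and $a^*\in B(S^*)$ is nonnegative with the same support. Then $\|z\|_2\le1$. Let $\mathcal B_n\subseteq B(\ell_2)$ be the set of all $b$ with

$$n\prec b,\qquad 0\le b\le n^{-1/2}(z_1+\dots+z_n),$$

where $z_1\prec\dots\prec z_n$, each $z_j$ is $m_j$-flat, and the $m_j$ satisfy (3.2). Put $\omega(n)=2(\varphi(n)/n)^{1/2}$ and $\delta_m=m^{-1}\log\varphi(m^m)$. Both tend to zero, and $\omega$ is decreasing.

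The next lemma is due to Odell, Schlumprecht and Maurey [14, Section 3]. We include the proof because we need this particular form.

**Lemma 3.2.** 1.) *If $n'\ge\theta(n,0)$, $b\in\mathcal B_n$ and $b'\in\mathcal B_{n'}$, then $\langle b,b'\rangle\le\omega(n)$.*

2.) *Let $m\ge2$ and $\delta_m\le1/10$, and let $y_1\prec\dots\prec y_{m^m}$ be nonnegative unit vectors of $\ell_2$. There are an interval $F$ with $|F|\ge m$ and an $m$-flat vector $z$ such that $y=|F|^{-1/2}\sum_{i\in F}y_i$ has the same support as $z$ and $\|y-z\|_2^2\le\delta_m$.*

*Proof.* 1.) We have $nb^2\le aa^*$, where $a$ and $a^*$ are the sums of the $n$ averages and of the $n$ functionals defining $b$. Likewise, $n'b'^2\le a'a'^*$. By the Cauchy–Schwarz inequality and Lemma 3.1,

$$nn'\langle b,b'\rangle^2\le\langle a^*,a'\rangle\langle a'^*,a\rangle\le\varphi(n)\cdot\frac{2n'}{\varphi(n')}\cdot2\varphi(n').$$

2.) For an interval $F$, consider the probability vector $h_F=|F|^{-1}\sum_{i\in F}y_i^2$. Let $H(F)$ be the maximum of $\langle h_F,\log a^*\rangle$ over the nonnegative $a^*\in B(S^*)$ supported in $\operatorname{supp}h_F$, and let $a_F^*$ be a maximizer. Put $a_F=h_F/a_F^*$ on this support. First-order optimality gives $\langle a^*,a_F\rangle\le1$ for all such $a^*$, so $\|a_F\|_S\le1$.

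Divide $[1,m^m]$ into $m$ equal intervals, and repeat this $m$ times in all, ending with singletons. Testing with $\varphi(m^m)^{-1}\sum_ia^*_{\{i\}}$ shows that the mean of $H$ over the singletons exceeds $H([1,m^m])$ by at most $\log\varphi(m^m)$. Hence some interval $F$ of the subdivision, with parts $F_1,\dots,F_m$, satisfies

$$m^{-1}\sum_tH(F_t)-H(F)\le\delta_m.$$

Put $a=m^{-1}\sum_ta_{F_t}$ and $z=\sqrt{aa_F^*}$. Then $z^2=h_F\xi$ with $\xi=a_F^*/\sum_ta_{F_t}^*$, and $\langle h_F,\log\xi\rangle\ge-\delta_m$. Jensen's inequality gives $\langle y,z\rangle=\langle h_F,\sqrt\xi\rangle\ge e^{-\delta_m/2}$. Therefore

$$1\ge\|a\|_S\ge\|z\|_2^2\ge e^{-\delta_m}\ge9/10.$$

So $z$ is $m$-flat, and $\|y-z\|_2^2\le2-2e^{-\delta_m/2}\le\delta_m$. ☐

Now we fix the parameters. Let $d_1=1$, $d_{i+1}=4d_i^2$ and $D_i=d_1\cdots d_i$. Starting from $\Gamma_0=n_0=1$, choose for $k=1,2,\dots$, in this order:

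- $R_k=k\Gamma_{k-1}$ and $\Gamma_k=3R_k\Gamma_{k-1}$;
- an integer $L_k\ge2^{k+3}R_k^2/\varepsilon$, and $\Delta_k=D_{L_k+1}$;
- $\beta_k=\frac1{10}2^{-k}n_{k-1}^{-n_{k-1}}$;
- an integer $r_k$ with $R_k\Delta_kr_k^{-1/2}\le\beta_k^4/3$;
- an integer $n_k\ge\max\{9r_k^2,\theta(n_{k-1},0)\}$ with $\omega(n_k)\le r_k^{-2}$.

Then $\sum\beta_k\le1/10$ and $r_k>\max\{k,100,\Delta_k^2,n_{k-1}\}$. The numbers $n_1<n_2<\dots$ are called *types*.

Let $\mathcal Q$ be the countable set of triples $\tau=(b,p,q)$ of rational vectors in $c_{00}$ with $b\ge0$ and $|q|\le p$. To each $k\ge1$ and each finite, possibly empty, sequence $s$ in $\mathcal Q$, assign a type $\rho(k,s)\ge n_k$. Do this injectively, and so that $\rho(k,s)>\max\operatorname{supp}p$ for every $p$ occurring in $s$.

Given $\mathcal D\subseteq\mathcal Q$, let $\mathcal T_k$ be the set of sequences $s=(\tau_1,\dots,\tau_t)$ in $\mathcal D$, $1\le t\le r_k$, such that for each $i\le t$,

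$$b_i\in\mathcal B_n\quad\text{and}\quad n\prec p_i,\qquad\text{where }n=\rho(k,(\tau_1,\dots,\tau_{i-1})).$$

We order $\mathcal T_k$ by extension and call its elements *nodes*. The last triple of $s$ is denoted by $(b_s,p_s,q_s)$. The *parent* of $s$ is $s^-=(\tau_1,\dots,\tau_{t-1})$, and the *type* of $s$ is $\rho(k,s^-)$. Two nodes of $\mathcal T_k$ have the same type exactly when they have the same parent. Otherwise, Lemma 3.2 gives

$$\langle b_s,b_{s'}\rangle\le r_k^{-2}. \tag{3.3}$$

A *segment* is a nonempty chain $I$ of consecutive nodes. Put $p_I=\sum_{s\in I}p_s$ and $q_I=\sum_{s\in I}q_s$. For $x\in c_{00}$ and $1\le i\le L_k+1$, define

$$V_{k,i}(x)^2=\sup_{\mathcal I}\sum_{I\in\mathcal I}\frac{p_I(x)^2}{|I|+r_k/D_i},\qquad M_k(x)^2=\frac{R_k^2}{L_k}\sum_{i=1}^{L_k}V_{k,i}(x)^2,$$

where $\mathcal I$ runs over the families of at most $d_i$ pairwise disjoint segments of $\mathcal T_k$. Define $V'_{k,i}$ and $M'_k$ in the same way, with $q_I$ in place of $p_I$. The *profile* of $x$ is the sequence

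$$\pi(x)_k=(x_k^2+M_k(x)^2)^{1/2}\in[0,\infty].$$

Let $\Phi(\mathcal D)$ be the set of triples in $\mathcal Q$ such that, with the convention $0\cdot\infty=0$,

$$|p(x)|,\ |q(x)|\le\langle b,\pi(x)\rangle\quad\text{for all }x\in c_{00}. \tag{3.4}$$

The map $\Phi$ preserves inclusion, so it has a fixed point by the Knaster–Tarski theorem. From now on, $\mathcal D=\Phi(\mathcal D)$. Finally, put

$$\|x\|=\|\pi(x)\|_2,\qquad\|x\|_X^2=\|x\|^2+\varepsilon\sum_kM'_k(x)^2,\qquad\|x\|_{(k)}^2=\|x\|_2^2+\sum_{j>k}M_j(x)^2.$$

The definitions immediately give

$$M_k(x)\le\tfrac13\beta_k^4\sup_I|p_I(x)|,\qquad M'_k(x)\ge R_k(2r_k)^{-1/2}\sup_I|q_I(x)|, \tag{3.5}$$

where $I$ runs over the segments of $\mathcal T_k$.

**Lemma 3.3.** 1.) *If $|x|\le v$, then $M_k(x),M'_k(x)\le M_k(v)$ and $\|x\|\le\|v\|$.*

2.) *$M_k$ and $M'_k$ are finite seminorms that vanish at $x$ for $k\ge\max\operatorname{supp}x$. Moreover, $V_{k,i}(x),V'_{k,i}(x)\le2\|x\|_{(k)}$ and $\|x\|\le\Gamma_k\|x\|_{(k)}$.*

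3.) *Both $M=M_k$ and $M=M'_k$ satisfy*

$$M(x+y)^2+M(x-y)^2\le2M(x)^2+2M(y)^2+2^{-k}\varepsilon\,(\|x\|_{(k)}^2+\|y\|_{(k)}^2).$$

4.) *Let $x\in c_{00}$ and $\eta>0$, and let $b\in\mathcal B_n$ be rational. There is $(b,p,q)\in\mathcal D$ with $n\prec p$ and $q(x)\ge\langle b,\pi(x)\rangle-\eta$.*

*Proof.* 1.) This follows from $|p_I(x)|,|q_I(x)|\le p_I(v)$.

2.) For $s\in\mathcal T_k$, we have $k\prec p_s$ and $k\prec b_s$. The first relation gives the vanishing assertion.

Consider at most $\Delta_k$ disjoint segments, and remove the first node $s_I$ of each segment $I$. The remaining nodes, at most $r_k^2$ in number, have distinct parents, because the parent of each lies in the same segment. By the Cauchy–Schwarz inequality,

$$\frac{p_I(x)^2}{|I|+r_k/D_i}\le\frac{\Delta_k}{r_k}\,p_{s_I}(x)^2+\sum_{s\in I\setminus\{s_I\}}p_s(x)^2.$$

Summing and using (3.1), (3.3) and (3.4), we get

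$$V_{k,i}(x)^2\le(\Delta_k^2/r_k+2)\,\|P_k\pi(x)\|_2^2\le4\|x\|_{(k)}^2.$$

The same holds for $V'_{k,i}$. Finiteness follows by downward induction on $k$. Finally, $M_k(x)\le2R_k\|x\|_{(k)}$ gives $\|x\|_{(k-1)}\le3R_k\|x\|_{(k)}$, and hence the last assertion.

3.) Let $i\le L_k$, and take two families $\mathcal I_+$ and $\mathcal I_-$ allowed in $V_{k,i}$. Mark the first node of each of their segments. For each ordered pair $I,J$ of intersecting segments from these families, also mark the node of $I$ that follows $I\cap J$, if there is one. At most $4d_i^2=d_{i+1}$ nodes are marked.

Cut all the segments in front of the marked nodes. Two pieces that meet start at the same marked node, and they coincide, since a node at which one leaves the other would be marked. So the pieces form a family $\mathcal J$ allowed in $V_{k,i+1}$.

Each original segment $I$ is a union of at most $d_{i+1}$ pieces $J$. Thus $\sum_{J\subseteq I}(|J|+r_k/D_{i+1})\le|I|+r_k/D_i$, and the Cauchy–Schwarz inequality gives

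$$\frac{p_I(u)^2}{|I|+r_k/D_i}\le\sum_{J\subseteq I}\frac{p_J(u)^2}{|J|+r_k/D_{i+1}}.$$

Apply this with $u=x+y$ on $\mathcal I_+$ and with $u=x-y$ on $\mathcal I_-$. The parallelogram law for the scalars $p_J(x)$ and $p_J(y)$ yields

$$V_{k,i}(x+y)^2+V_{k,i}(x-y)^2\le2V_{k,i+1}(x)^2+2V_{k,i+1}(y)^2.$$

Average over $i$, and bound $V_{k,L_k+1}$ by 2.). Since $8R_k^2/L_k\le2^{-k}\varepsilon$, the assertion follows. The proof for $M'_k$ is the same.

4.) For $k\in\operatorname{supp}b$, fix almost optimal families in the definition of $M_k(x)$. They give a linear map $\Lambda$ into a Euclidean space with $\|\Lambda u\|_2\le\pi(u)_k$ for all $u$, and with almost equality at $u=x$. The components of $\Lambda$ are $e_k$ and positive multiples of certain $p_I$. They are therefore nonnegative functionals supported in $[k,\infty)$.

Choose $c$ with $\|c\|_2\le1$ such that $q^{(k)}=\langle c,\Lambda\,\cdot\rangle$ almost attains $\pi(x)_k$ at $x$ and has rational coefficients with respect to $e_k$ and the $p_I$. Put $p^{(k)}=\langle|c|,\Lambda\,\cdot\rangle$. Then $|q^{(k)}|\le p^{(k)}$, and both functionals are dominated by $\pi(\cdot)_k$. So $p=\sum b_kp^{(k)}$ and $q=\sum b_kq^{(k)}$ satisfy (3.4). The triple belongs to $\Phi(\mathcal D)=\mathcal D$. ☐

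Summing 3.) over $k$, we obtain

$$\begin{aligned}\|x+y\|^2+\|x-y\|^2&\le(2+\varepsilon)(\|x\|^2+\|y\|^2),\\ \|x+y\|_X^2+\|x-y\|_X^2&\le(2+2\varepsilon)(\|x\|_X^2+\|y\|_X^2).\end{aligned} \tag{3.6}$$

The first line, applied to $x+y$ and $x-y$, gives $\max_\pm\|x\pm y\|^2\ge\frac45(\|x\|^2+\|y\|^2)$. By induction, any $2^t$ unit vectors admit signs with

$$\Big\|\sum\pm u_i\Big\|^2\ge(8/5)^t. \tag{3.7}$$

Next, we show that long sums of blocks make each fixed $M_k$ small.

**Lemma 3.4.** *Every block sequence with $\|u_i\|\le2$ has a subsequence, again denoted by $(u_i)$, with the following property. For every $m$ there is $i_0$ such that, for all $x=\sum_{i\in F}\pm u_i$ with $|F|\le m$ and $\min F\ge i_0$,*

$$M_k(x)\le\tfrac13\beta_k^4\,(\|x\|+3r_k)\quad\text{for all }k.$$

*Proof.* For a type $n$, put $c_{n,i}=\sup\{\langle b,\pi(u_i)\rangle\mid b\in\mathcal B_n\}\le2$. Pass to a subsequence such that all limits $c_n=\lim_ic_{n,i}$ exist and

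$$c_{n,i}\le c_n+1/i\quad\text{whenever }n\le\max\operatorname{supp}u_{i-1}.$$

By (3.1) and Lemma 3.2, any $t$ distinct types with $\omega(n)\le1/t$ satisfy $\sum c_n^2\le8$. Hence $c_n\to0$.

Also, $c_{n,i}=0$ if $n\ge\max\operatorname{supp}u_i$. For each $n$, at most one index $i$ is covered by neither this equality nor the displayed bound. So for large $i_0$ and all types $n\ge i_0$,

$$\sum_{i\in F}c_{n,i}\le2+m(c_n+1/i_0)\le3.$$

Let $I$ be a segment of $\mathcal T_k$, and let $s$ be its first node with $p_s(x)\ne0$, if there is one. This node contributes at most $\|x\|$ to $|p_I(x)|$. All later nodes have types larger than $\max\operatorname{supp}p_s\ge i_0$, so each contributes at most 3, by (3.4). Now apply (3.5). ☐

For $\nu\in\{2,3,4\}$, call $(u,y)\in c_{00}\times c_{00}$ a *$\nu$-pair* if

$$y\ge0,\qquad\|y\|_2=1,\qquad|\pi(u)_k-y_k|\le\beta_k^\nu\ \text{ for all }k.$$

Then $9/10\le\|u\|\le2$. A *block sequence of pairs* is one in which both components are block sequences.

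Each $\pi(\cdot)_k$ is a seminorm. So $\nu$-pairs $(u_i,y_i)_{i\in F}$ with disjointly supported $y_i$ satisfy

$$\Big|\pi\Big(\sum_{i\in F}u_i\Big)_k-\sum_{i\in F}(y_i)_k\Big|\le|F|\,\beta_k^\nu\quad\text{for all }k. \tag{3.8}$$

**Lemma 3.5.** *Let $E$ be an infinite-dimensional subspace of $c_{00}$.*

1.) *There is a block sequence of 4-pairs $(u_i,y_i)$ with $u_i\in E$.*

2.) *Let $\nu\in\{3,4\}$. Every block sequence of $\nu$-pairs has a subsequence such that, for every $l$, the pair $|F|^{-1/2}\sum_{i\in F}(u_i,y_i)$ is a $(\nu-1)$-pair whenever $n_l\le|F|\le n_l^{n_l}$ and $\min F$ is large enough.*

3.) *For every type $n$, every $\eta>0$ and every $j$, there are a 2-pair $(u,y)$ and a rational $b\in\mathcal B_n$ with $u\in E$, $j\prec u$, $j\prec y$ and $\|y-b\|_2\le\eta$.*

*Proof.* 1.) Take a normalized block sequence in $E$ with the property of Lemma 3.4, and fix $l$. By (3.7), it has a signed sum $x$ with $l\prec x$ and $\|x\|\ge3r_l$, taken so far out that Lemma 3.4 applies. Then $\pi(x)_k\le\frac23\beta_k^4\|x\|$ for $k\le l$. Thus $y=P_l\pi(x)$ satisfies $\|y\|_2\ge\frac9{10}\|x\|$, and $(x,y)/\|y\|_2$ is a 4-pair supported beyond $l$. Since $l$ is arbitrary, the assertion follows.

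2.) Take the subsequence from Lemma 3.4, and let $(x,y)=|F|^{-1/2}\sum_{i\in F}(u_i,y_i)$. For $k>l$, inequality (3.8) gives

$$|\pi(x)_k-y_k|\le|F|^{1/2}\beta_k^\nu\le\beta_k^{\nu-1}.$$

For $k\le l$ and large $\min F$, we have $x_k=y_k=0$. Since $|F|\ge9r_l^2$, Lemma 3.4 gives

$$\pi(x)_k\le\tfrac13\beta_k^4(\|x\|+1).$$

Together these imply $\|x\|\le1+\frac1{10}(\|x\|+1)$, so $\|x\|\le2$. Hence $\pi(x)_k\le\beta_k^4$ for $k\le l$, as required.

3.) Take 4-pairs as in 1.), and pass to the subsequence from 2.). For each large $l$, apply Lemma 3.2 with $m=n_l$ to $m^m$ consecutive vectors $y_i$ far out. This gives a block sequence of 3-pairs $(u'_l,y'_l)$ with $u'_l\in E$, together with $n_l$-flat vectors $z_l$ such that

$$\operatorname{supp}z_l=\operatorname{supp}y'_l\quad\text{and}\quad\|y'_l-z_l\|_2\to0.$$

Apply 2.) to this sequence. Choose $F$ with $|F|=n$, far enough out and sparse enough that $z=n^{-1/2}\sum_{l\in F}z_l$ belongs to $\mathcal B_n$. The resulting 2-pair $(u,y)$ satisfies $\|y-z\|_2\le\max_{l\in F}\|y'_l-z_l\|_2$. Approximate $z$ from below by a nonnegative rational vector $b$. ☐

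We can now produce the cancellation announced above.

**Lemma 3.6.** *For every $k$, every infinite-dimensional subspace $E$ of $c_{00}$ contains a vector $x\ne0$ with $M'_k(x)\ge\frac k{10}\|x\|$.*

*Proof.* Put $r=r_k$. For $t=1,\dots,r$, we choose a 2-pair $(u_t,y_t)$ and a triple $\tau_t=(b_t,p_t,q_t)$ as follows.

Let $n=\rho(k,(\tau_1,\dots,\tau_{t-1}))$. By Lemma 3.5, choose the pair, with $u_t\in E$ and supported beyond $k$ and beyond the earlier pairs, and a rational $b_t\in\mathcal B_n$ with $\|y_t-b_t\|_2\le r^{-2}$. Then

$$\langle b_t,\pi(u_t)\rangle\ge1-\tfrac1{10}-2r^{-2}\ge\tfrac34.$$

By Lemma 3.3, choose $\tau_t\in\mathcal D$ with $n\prec p_t$ and $q_t(u_t)\ge1/2$. Since $|p_t(u_t)|\le2$, replacing $(u_t,q_t)$ by $(-u_t,-q_t)$ if necessary ensures that

$$\Big|\sum_{i\le t}p_i(u_i)\Big|\le2. \tag{3.9}$$

The nodes $s_t=(\tau_1,\dots,\tau_t)$ form a segment $I_0$ of $\mathcal T_k$. Put $x=u_1+\dots+u_r$.

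Suppose that $s\in\mathcal T_k$ has a type different from that of $s_t$. By (3.3) and (3.4),

$$|p_s(u_t)|,\ |q_s(u_t)|\le\langle b_s,b_t\rangle+\|y_t-b_t\|_2+\sum_{j>k}\beta_j^2\le3r^{-2}.$$

For any segment $I$, all such pairs $(s,t)$ together therefore contribute at most 3 to $|p_I(x)|$ or to $|q_I(x)|$. In particular, $q_{I_0}(x)\ge r/2-3\ge r/3$, and (3.5) gives

$$M'_k(x)\ge R_k\sqrt r/5. \tag{3.10}$$

In each of the remaining pairs $(s,t)$, the node $s$ has the same parent as $s_t$. A segment $I$ meets $I_0$ in an interval of nodes, and the corresponding terms $p_t(u_t)$ add up to at most 4 in modulus, by (3.9). Apart from these, $I$ has at most one node that shares its parent with some $s_t$, and this node contributes at most 2. Thus $|p_I(x)|\le9$ for every $I$, and $M_k(x)\le1$ by (3.5).

Finally, (3.8) yields $\|P_k\pi(x)\|_2\le\sqrt r+r\sum_{j>k}\beta_j^2\le\sqrt r+1$. Since $k\prec x$, we get $\|x\|_{(k-1)}\le2\sqrt r$, and so

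$$\|x\|\le2\Gamma_{k-1}\sqrt r=2R_k\sqrt r/k.$$

Comparison with (3.10) completes the proof. ☐

*Proof of Theorem 3.1.* Let $X$ and $Y$ be the completions of $c_{00}$ under $\|\cdot\|_X$ and $\|\cdot\|$. Let $T$ extend the identity, and let $C$ be the closure in $X$ of the nonnegative vectors. Clearly $\|T\|\le1$. The relations

$$\|x\|_X^2=\|Tx\|^2+\varepsilon\sum_kM'_k(x)^2,\qquad M'_k(x)\le2R_k\|Tx\|$$

extend to $X$ by continuity, so $T$ is injective.

Statement 1.) is (3.6). For $v\ge0$, Lemma 3.3 gives $\|v\|_X^2\le(1+\varepsilon)\|v\|^2$. Together with the monotonicity of $\|\cdot\|$, this proves 2.).

For 3.), note that the $p_s$ along a segment have disjoint supports. Hence $|p_I(e_i)|\le\|e_i\|$ and $M_k(e_i)\le\frac13\beta_k^4\|e_i\|$. It follows that $1\le\|e_i\|\le10/9$ and that $(e_i,e_i)$ is a 4-pair. By Lemma 3.5, every subsequence of $(e_i)$ has arbitrarily large finite sets $F$ with $\|\sum_{i\in F}e_i\|_X\le4|F|^{1/2}$. So $(e_i)$ is weakly null in $X$, and normalizing it gives 3.).

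Suppose that $T$ is bounded below on an infinite-dimensional subspace of $X$. Take a normalized basic sequence in this subspace, and approximate it sufficiently fast by vectors of $c_{00}$. Then $T$ is bounded below on the span of the approximating vectors. This contradicts Lemma 3.6 and proves 4.). ☐

**Remark 3.1.** The construction also shows that "superreflexive" cannot be replaced by "reflexive" in Proposition 2.2. Let $Z$ be the completion of $c_{00}$ under $\|x\|_Z=\|\,|x|\,\|$. By Lemma 3.3, $(e_i)$ is a 1-unconditional basis of $Z$, and $\|x\|_X\le2\|x\|_Z$. The natural map $Z\to Y$ preserves norms on the positive cone. It factors through $T$, so it is strictly singular.

By James's theorem on unconditional bases, $Z$ is reflexive unless some nonnegative block sequence is equivalent to the unit vector basis of $c_0$ or $\ell_1$. The first case is excluded by (3.7). For nonnegative blocks, the proof of Lemma 3.5, 1.) works with all signs positive, by monotonicity. Part 2.) of that lemma then gives sums of $|F|$ seminormalized nonnegative blocks with norm at most $2|F|^{1/2}$, which excludes the second case.

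## 4. Consequences for efficiency in vector optimization

We return to problem (1.1) and recall the solution concept of Borwein and Zhuang [4].

**Definition 4.1.** A point $z\in M\subseteq Y$ is *superefficient* if there is $c>0$ such that $\operatorname{cl}\mathbb R_+(M-z)\cap(B(Y)-K)\subseteq cB(Y)$.

The example of Section 3 comes with its own ordering cone. For this cone, the distance scalarization has a sharp minimum with almost the largest possible constant.

**Theorem 4.1.** *Let $X$, $Y$, $C$ and $T$ be as in Theorem 3.1, and put $K=T(C)$, $A=C$ and $f=T$. Then $K$ is a closed, convex and pointed cone, and the following hold:*

1.) *$d_{-K}(f(w)-f(0))\ge(1-\varepsilon)\|w\|$ for all $w\in A$, and $f(0)$ is a superefficient point of $f(A)$.*

2.) *The cone $\mathbb R_+(A-0)$ has no bounded base. There are no finitely many $l_1^*,\dots,l_m^*\in K^*$ for which $\max_il_i^*\circ f$ has a sharp minimum on $A$ at $0$.*

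3.) *$f'(0)$ has a bounded inverse on no infinite-dimensional subspace.*

*Proof.* The space $X$ is reflexive, $C$ is weakly closed, and $T$ is bounded below on $C$. Hence $K$ is closed. By Theorem 3.1, we have $\|y\|\le\|y+y'\|$ for $y,y'\in K$. This shows that $K$ is pointed, that $d_{-K}(y)=\|y\|$ on $K$, and that $K\cap(B(Y)-K)\subseteq B(Y)$. Statement 1.) follows.

Along a normalized weakly null sequence in $C$, every continuous linear functional tends to zero. By homogeneity, this proves 2.). Statement 3.) is the strict singularity of $T$. ☐

By [8, Proposition 3.1], the multiplier condition $X^*=K^*\circ f'(0)+N(A,0)$ holds in this example. Thus that condition yields neither of the two mechanisms, even in superreflexive spaces.

The proof of [3, Theorem 4.9] shows the following for a reflexive space with an unconditional basis: if a closed convex cone $P$ has an unbounded base defined by a continuous functional, then $P-P$ contains an infinite-dimensional closed subspace. An almost exact parallelogram law cannot replace the basis.

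**Corollary 4.1.** *For every $\varepsilon>0$, there are a separable Banach space $Y$ with $c_{NJ}(Y)\le1+\varepsilon$ and a closed convex cone $K\subseteq Y$ with the following properties. The norm is monotone on $K$. The cone $K$ has a base defined by a continuous functional, but no bounded base. The subspace $K-K$ contains no infinite-dimensional closed subspace of $Y$.*

*Proof.* Take $K$ from Theorem 4.1. A closed, convex and pointed cone in a separable Banach space has a strictly positive continuous functional, which defines a base. No base is bounded, because $K$ contains a weakly null sequence bounded away from zero.

Let $Y_0\subseteq K-K\subseteq T(X)$ be a closed subspace of $Y$. Since $T$ is injective, the open mapping theorem shows that it maps $T^{-1}(Y_0)$ isomorphically onto $Y_0$. Hence $Y_0$ is finite-dimensional. ☐

## 5. The conclusion

We asked whether a sharp minimum of a convex composite function on a convex set, with a nontrivial pointed tangent cone, must come either from a weakly compact base of that cone or from a derivative that is invertible on an infinite-dimensional subspace. This is so in Hilbert spaces and in superreflexive spaces with an unconditional basis. It fails in a reflexive space with an unconditional basis, and it fails in spaces whose von Neumann–Jordan constant is arbitrarily close to one. The latter example is a linear vector optimization problem with a superefficient solution. In every reflexive space, the absence of a weakly compact base still forces the derivative to be uniformly invertible on subspaces of arbitrarily large finite dimension.
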